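# Collapse or Universality: Which Patterns of Sample Exchange Keep Collaborative Learners Apart?

Claude

*Autonomous unpublished manuscript*

## Abstract

Selecting samples with small loss is a common way to keep anomalies out of training. Robust collaborative autoencoders (RCA) train two models, each on the samples selected by the other. This exchange has an effect only while the models differ. We ask which exchange patterns, among any number of models, can keep them different, and we answer the question for smooth strongly convex losses. Every strongly connected pattern is of exactly one of two kinds. Either all models merge on every data distribution without ties, or suitable data keep them apart forever and make them simulate an arbitrary prescribed differential equation. A short sequence of linear programs decides which case holds. An undirected graph forces merging if and only if it is complete multipartite. Three models passing samples around a ring are already universal.

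## 1 Introduction

An autoencoder trained on contaminated data may learn to reconstruct the anomalies it should detect. RCA (Anonymous) counters this by discarding the samples with the largest losses in each mini-batch. Since a model that selects its own data can reinforce its mistakes, RCA trains two models and swaps their selections. Its theorems describe one model with self-selection, so they do not address the swap. Its conclusion proposes using more than two models.

With more than two models, one must decide who teaches whom. The choice could be a ring, a star, a complete graph or any weighted network. If the models merge, the network becomes an expensive implementation of self-selection. We therefore ask: **which exchange patterns force the models to merge, and what can happen under the others?**

We work with individually smooth and strongly convex losses, as in the correctness theorem for RCA. Even here the answer is not apparent. The models never average parameters, and the trimmed objective can have many local minima.

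Our contributions are as follows. First, we give a polynomial-time test on the exchange pattern and show that acceptance forces merging (Theorem 1). Second, we show that every rejected pattern can simulate arbitrary dynamics, with random mini-batches, vanishing step sizes and an open set of initializations (Theorem 2). The test is therefore exact, and there is no intermediate case. Finally, we identify the undirected graphs that force merging as the complete multipartite graphs (Theorem 3).

## 2 Related Work

Swapping small-loss samples between two networks comes from co-teaching (Han et al., 2018). The closest earlier work is Yu et al. (2019), who observed experimentally that the two networks reach a consensus. Sun et al. (2020) studied larger groups empirically, combining selections through unions and intersections. Theory for loss-based selection by a single model includes Shen & Sanghavi (2019), Shah et al. (2020) and Haddock et al. (2026). We know of no earlier classification of exchange patterns.

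Interaction graphs also appear in work on generative models trained on each other's outputs (Wu et al., 2026; Wei et al., 2026). Those models generate data, and "model collapse" there means a loss of quality. Piliouras & Yu (2022) proved chaos for learners whose predictions change the data distribution. Our distribution is fixed, and the learners interact only by ranking samples.

Smale (1976) proved universality for competing species, and Andrade et al. (2021) for learning in matrix games. We borrow their strategy of placing the desired dynamics on an attracting set. Combining convexity inequalities with multipliers, and using duality to find worst cases, follows performance estimation (Drori & Teboulle, 2014). We pass from stochastic updates to differential equations by the standard ODE method (Benaïm, 1999).

## 3 Methodology

We identify a sample with its loss $f:\mathbb R^d\to\mathbb R$ and write $P$ for the distribution of samples. A finite dataset sampled with replacement is a special case. Fix a batch size $k$ and a number $h$ of retained samples, with $1\le h<k$.

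An *exchange pattern* is an irreducible row-stochastic $N\times N$ matrix $A$, with $N\ge2$. At step $t$, a common batch of $k$ independent samples is drawn. Learner $l$ selects the $h$ losses that are smallest at its parameter $w_l^t$. Writing $F_l^t$ for their average, the update is

$$w_j^{t+1}=w_j^t-\eta_t\sum_l A_{jl}\nabla F_l^t(w_j^t).\tag{1}$$

RCA uses the pattern $A_{12}=A_{21}=1$.

**Assumption 1 (Regular Losses).** There are constants $\mu,L,B>0$ such that every loss is $\mu$-strongly convex and $L$-smooth, with $|f(0)|+\|\nabla f(0)\|\le B$.

**Assumption 2 (Step Sizes).** The steps are deterministic, with $0<\eta_t\le1/L$, $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$.

**Assumption 3 (No Ties).** For each fixed $w$, the distribution of $f(w)$ has no atoms.

A finite dataset satisfies Assumption 3 once an arbitrarily small, continuously distributed constant is added to each drawn loss.

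We say that $A$ **collapses** if $\max_{j,l}\|w_j^t-w_l^t\|\to0$ almost surely, in every dimension and from every initialization, whenever Assumptions 1–3 hold.

### 3.1 General Exchange Patterns

A partition of the learners into blocks is *lumpable* (Kemeny & Snell, 1960) if, for all blocks $a,b$, the number $\bar A_{ab}=\sum_{l\in b}A_{jl}$ is the same for every $j\in a$. A *certificate* for the quotient $\bar A$ is a nonzero, symmetric, entrywise nonnegative matrix $W$ with zero diagonal such that

$$\sum_b W_{ab}(\bar A_{ac}-\bar A_{bc})\ge0\qquad\text{for all }a\ne c.\tag{2}$$

**Algorithm 1: Merging Test**

```
input: exchange pattern A
start with the partition into single learners
while there are at least two blocks do
    if the quotient has no certificate then reject
    choose a certificate W
    merge the blocks in each component of the graph {ab : W_ab > 0}
end
accept
```

The partition remains lumpable (Lemma 1 in the Appendix). The test solves at most $N-1$ linear feasibility problems, so it runs in polynomial time for rational $A$.

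Let $\hat F(w)$ be the expected average of the $h$ smallest losses at $w$. This is the objective of a single self-selecting learner.

**Theorem 1.** *If the test accepts, then $A$ collapses. Moreover, under Assumptions 1–3, the conditional mean step of each learner is almost surely $-\eta_t(\nabla\hat F(w_j^t)+o(1))$.*

**Remark 1.** For these patterns, exchange can influence where the learners meet. Their mean motion afterwards is asymptotically that of self-selection.

Next, we show what rejection permits. Write $\tau_t=\sum_{s<t}\eta_s$.

**Theorem 2.** *Suppose the test rejects with $r$ blocks. Let $H_0:\mathbb R^m\to\mathbb R^m$ be any Lipschitz vector field with $\langle H_0(z),z\rangle<0$ on the unit sphere, and let $\Phi$ be its flow. For every $\delta\in(0,1)$, there are $\eta_*>0$ and a finitely supported $P$ satisfying Assumption 1 in dimension $m+r^2+2r$ with the following property.*

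*Write $z_j$ for the last $m$ coordinates of $w_j$. For each $z_*$ in the closed unit ball, there is a nonempty open set of initializations, all with $\max_j\|z_j^0-z_*\|\le\delta$, such that the following holds. From each of them, for steps satisfying Assumption 2 and $\sum_t\eta_t^2\le\eta_*$, with probability at least $1-\delta$:*

1. *learners in different blocks are at distance at least $1$ at all times;*
2. *for all $j$ and all $s\le t$ with $\tau_t-\tau_s\le1/\delta$,*
$$\|z_j^t-\Phi_{\tau_t-\tau_s}(z_j^s)\|\le\delta.$$

*This holds for every tie-breaking rule. It also holds after independent uniform constants in $[0,1]$ are added to the drawn losses, which enforces Assumption 3.*

We call such a pattern **universal**.

**Remark 2.** Theorems 1 and 2 show that $A$ collapses if and only if the test accepts. The verdict thus depends neither on $k$ and $h$ nor on the certificates chosen. The simulation holds on every time window, so a field with an attracting periodic orbit gives runs that never converge. With two more coordinates, the finitely many losses can also be given equal minima, as the RCA analysis assumes (Appendix A.4).

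### 3.2 Undirected Graphs

Suppose each learner gives equal weight to its neighbours in a connected simple graph. A graph is *complete multipartite* if its vertices can be partitioned so that two vertices are adjacent exactly when they lie in different parts.

**Theorem 3.** *This pattern collapses if and only if the graph is complete multipartite. In that case, under Assumptions 1 and 2 alone, the learners merge for every sequence of batches and every tie-breaking rule. For every other connected graph, collapse already fails in dimension one, with losses of the form $\frac12(w-x)^2+c$.*

**Remark 3.** The guarantee for every batch sequence does not extend to all accepted patterns. Let learners 1 and 2 each learn equally from 3 and 4, while 3 learns from 1 and 4 learns from 2. The test merges $\{1,2\}$, then $\{3,4\}$, and then accepts. Now repeat the batch $\{\frac12(w-1)^2,\frac12(w+1)^2\}$ with $h=1$ and $\eta_t<1$, starting from $(1,-1,1,-1)$. No learner ever changes sign, so $w_3=1$ and $w_4=-1$ forever.

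## 4 Examples

| Pattern | Collapses exactly when |
|---|---|
| Directed ring | $N=2$ |
| Undirected cycle | $N\in\{3,4\}$ |
| Tree | it is a star |
| Weight $\alpha<1$ on oneself, the rest spread equally | $\alpha\le1/N$ |
| Three learners, weights $p$ and $1-p$ on predecessor and successor | $1/3\le p\le2/3$ |
| Kautz network with two teachers per learner | always |

Table 1: Some exchange patterns. In all remaining cases they are universal.

**Rings, cycles and trees.** In a directed ring, suppose $W_{ab}>0$. Taking $c$ to be the teacher of $b$ violates (2) unless $c=a$. By symmetry, $a$ and $b$ teach each other, so $N=2$. The case $N=2$ and the next two rows follow from Theorem 3.

**Self-weight.** Here the left side of (2) equals $W_{ac}(1-N\alpha)/(N-1)$.

**Three learners.** Averaging a certificate over cyclic shifts makes it uniform. Condition (2) then reads $3A_{ac}\ge1$ for $a\ne c$.

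**Kautz networks.** The learners are the words $x_1\cdots x_s$ over three letters with consecutive letters distinct. Each learns equally from the two words $x_2\cdots x_sy$. For $s\ge2$, words with the same last $s-1$ letters have equal rows, so joining them gives a certificate. The quotient is the network for $s-1$, and $s=1$ is the triangle. Thus arbitrarily large groups can collapse with only two teachers each. In contrast, a collapsing undirected graph has at most twice as many vertices as its maximum degree.

## 5 Conclusion

For smooth strongly convex losses, a pattern of sample exchange either always reduces to self-selection or is capable of arbitrary dynamics. Linear programming locates the boundary exactly. In particular, any convergence guarantee for a non-collapsing extension of RCA needs assumptions beyond smoothness and strong convexity.

The results concern plain gradient steps and a fixed selection rate. The data in Theorem 2 are specially constructed and may be badly conditioned. We make no claim about typical data or non-convex networks.

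## References

G. Andrade, R. Frongillo and G. Piliouras. Learning in matrix games can be arbitrarily complex. arXiv:2103.03405, 2021.

Anonymous. Unsupervised anomaly detection by robust collaborative autoencoders. Manuscript under double-blind review.

M. Benaïm. Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*, 1999.

Y. Drori and M. Teboulle. Performance of first-order methods for smooth convex minimization: a novel approach. *Mathematical Programming*, 2014.

J. Haddock, A. Ma and E. Rebrova. Quantile-based loss filtering for outlier-robust stochastic gradient descent. arXiv:2609.13040, 2026.

B. Han et al. Co-teaching: Robust training of deep neural networks with extremely noisy labels. *NeurIPS*, 2018.

J. Kemeny and J. Snell. *Finite Markov Chains*. Van Nostrand, 1960.

G. Piliouras and F.-Y. Yu. Multi-agent performative prediction: From global stability and optimality to chaos. arXiv:2201.10483, 2022.

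V. Shah, X. Wu and S. Sanghavi. Choosing the sample with lowest loss makes SGD robust. *AISTATS*, 2020.

Y. Shen and S. Sanghavi. Learning with bad training data via iterative trimmed loss minimization. *ICML*, 2019.

S. Smale. On the differential equations of species in competition. *Journal of Mathematical Biology*, 1976.

J. H. Smith. Some properties of the spectrum of a graph. In *Combinatorial Structures and Their Applications*, 1970.

M. Sun, J. Xing, B. Chen and J. Zhou. Robust collaborative learning with noisy labels. arXiv:2012.13670, 2020.

X. Wei, Y. Zhang and X. Zhang. Stability and diversity of networked self-consuming generative ecosystems. arXiv:2610.09409, 2026.

Y. Wu, K. Zhou and W. Su. When does model collapse occur in structured interactive learning? arXiv:2605.20151, 2026.

X. Yu et al. How does disagreement help generalization against label corruption? *ICML*, 2019.

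## A Appendix

### A.1 Properties of Certificates

For a symmetric nonnegative $W$ with zero diagonal, put $\Delta=\operatorname{diag}(W\mathbf 1)-W$ and $K=\Delta\bar A$. The rows of $K$ sum to zero. Condition (2) says that its off-diagonal entries are nonnegative.

**Lemma 1.** *Merging the components of a certificate preserves lumpability.*

*Proof.* Let $S$ be a component and $c\notin S$. The numbers $K_{ac}$, $a\in S$, are nonnegative. They sum to zero because $\mathbf 1_S^\top\Delta=0$, so they all vanish. The kernel of the Laplacian of a connected graph consists of the constants. Hence $\bar A_{ac}$ is constant over $a\in S$. All members of $S$ therefore give the same total weight to each other component. Since rows sum to one, they also give the same weight to $S$. ∎

For any square matrix $C$ indexed by blocks, define

$$\bar C=\bar AC,\qquad T_{ab}=\bar C_{ab}-\bar C_{aa}.$$

Symmetry of $\Delta$ and the zero row sums of $K$ give

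$$\sum_{a<b}W_{ab}(T_{ab}+T_{ba})=-\operatorname{tr}(KC)=-\sum_{a\ne c}K_{ac}(C_{ca}-C_{aa}).\tag{3}$$

**Lemma 2.** *Let $W$ be a certificate and $V(u)=\frac12\sum_{a<b}W_{ab}\|u_a-u_b\|^2$. Let the functions $F_a$ be differentiable and $\mu$-strongly convex, with $F_a(u_a)\le F_c(u_a)+e$ for all $a,c$. Put $\bar F_a=\sum_c\bar A_{ac}F_c$. Then*

$$-\sum_a\langle\nabla_{u_a}V,\nabla\bar F_a(u_a)\rangle\le-2\mu V+e\sum_{a\ne c}K_{ac}.$$

*Proof.* Set $C_{cb}=F_c(u_b)$. By strong convexity, the left side satisfies

$$\sum_{a,b}W_{ab}\langle\nabla\bar F_a(u_a),u_b-u_a\rangle\le\sum_{a,b}W_{ab}\Big(T_{ab}-\frac\mu2\|u_a-u_b\|^2\Big).$$

Apply (3), using $C_{ca}-C_{aa}\ge-e$. ∎

### A.2 Proof of Theorem 1

A gradient step of size $\eta\le1/L$ on a $\mu$-strongly convex, $L$-smooth function is $(1-\mu\eta)$-Lipschitz. Thus

$$\|w_j^{t+1}\|\le(1-\mu\eta_t)\|w_j^t\|+\eta_tB.$$

All iterates stay in a fixed ball, on which all gradients are uniformly bounded.

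Let $F_v$ be the average of the losses selected at $v$ from a random batch, and put $\Psi(u,v)=\mathbb E F_v(u)$. Then $\Psi(\cdot,v)$ is $\mu$-strongly convex. The selection rule gives $\Psi(u,u)\le\Psi(u,v)$.

For fixed $v$, the batch almost surely has no ties at $v$, so its selection is constant near $v$. By dominated convergence, $\nabla_1\Psi(u,v)=\mathbb E\nabla F_v(u)$ is jointly continuous, and $\nabla\hat F(u)=\nabla_1\Psi(u,u)$.

We show by induction on the rounds of the test that learners in a common block merge almost surely. This is trivial initially. Assume it for the current partition, and let $u_a^t$ be the parameter of a fixed representative of block $a$. By lumpability and uniform continuity on the ball, its conditional mean step is

$$-\eta_t\Big(\sum_c\bar A_{ac}\nabla_1\Psi(u_a^t,u_c^t)+o(1)\Big).$$

Apply Lemma 2 with $F_c=\Psi(\cdot,u_c^t)$ and $e=0$. Since $V$ is quadratic and the steps are $O(\eta_t)$,

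$$V_{t+1}\le(1-2\mu\eta_t)V_t+o(\eta_t)+\eta_t\xi_t,$$

where the $\xi_t$ are bounded martingale differences.

The series $\sum_t\eta_t\xi_t$ converges almost surely, so its tails $R_t=\sum_{s\ge t}\eta_s\xi_s$ tend to zero. Hence $U_t=V_t+R_t$ satisfies

$$U_{t+1}\le(1-2\mu\eta_t)U_t+o(\eta_t).$$

As $\sum_t\eta_t=\infty$, we obtain $\limsup U_t\le0$, and so $V_t\to0$. The blocks in each component of $W$ merge, completing the induction.

On acceptance there is one block. The formula for the mean step then gives the second assertion. ∎

### A.3 Tools for Constructing Data

The first tool lets a convex function $g$ act on a student only when $g$ is negative at the teacher.

**Lemma 3.** *Let $f_0$ be strongly convex and $g_1,\dots,g_n$ convex, all with Lipschitz gradients. Fix weights $\nu_i>0$, a compact set $\mathcal K$, and $\varepsilon,\kappa>0$. There are $\Lambda>0$ and a distribution on $\{f_0,f_0+\Lambda g_1,\dots,f_0+\Lambda g_n\}$ such that, for all $u,v\in\mathcal K$,*

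$$\Big\|\mathbb E\nabla F_v(u)-\nabla f_0(u)-\sum_i\nu_i\sigma_i\nabla g_i(u)\Big\|\le\varepsilon$$

*for some $\sigma_i\in[0,1]$, with $\sigma_i=1$ if $g_i(v)\le-\kappa$ and $\sigma_i=0$ if $g_i(v)\ge\kappa$. This holds for any tie-breaking rule, even if the ranked values are perturbed by numbers from a fixed interval of length one.*

*Proof.* Put $\nu=\sum_i\nu_i$ and $\Lambda=h\nu/(k\alpha)$, where $\alpha\in(0,1)$ is small enough that $\Lambda\kappa>1$. Draw $f_0+\Lambda g_i$ with probability $\alpha\nu_i/\nu$, and otherwise draw $f_0$.

Let $s_i$ be the probability that a uniformly chosen batch position is selected, given that it has type $i$. Then

$$\mathbb E\nabla F_v(u)=\nabla f_0(u)+\frac kh\sum_i\frac{\alpha\nu_i}{\nu}s_i\Lambda\nabla g_i(u)=\nabla f_0(u)+\sum_i\nu_is_i\nabla g_i(u).$$

With probability at least $1-k\alpha$, all other positions contain $f_0$. Since $1\le h<k$, we get $s_i\ge1-k\alpha$ when $g_i(v)\le-\kappa$, and $s_i\le k\alpha$ when $g_i(v)\ge\kappa$. In the remaining case set $\sigma_i=s_i$. The error is at most $k\alpha\nu\max_i\max_{\mathcal K}\|\nabla g_i\|$, which is below $\varepsilon$ for small $\alpha$. ∎

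The second tool removes the sampling noise. Write $\mathbf w=(w_1,\dots,w_N)$.

**Lemma 4.** *Let $\mathcal V$ be a locally Lipschitz field, $\mathcal U$ a compact set containing $\mathbf w^0$, and $0<\varepsilon\le1$. Suppose that, whenever $\mathbf w^t\in\mathcal U$, the step has norm at most $G\eta_t$ and conditional mean within $\varepsilon\eta_t$ of $\eta_t\mathcal V(\mathbf w^t)$. Let $t_*\le\infty$ be the first exit time from $\mathcal U$.*

*If $\sum_t\eta_t^2$ is small enough in terms of $\varepsilon,\delta,G$, then with probability at least $1-\delta$ there is a piecewise linear curve $\tilde{\mathbf w}$, starting at $\mathbf w^0$ and defined up to time $\tau_{t_*}$, such that*

$$\|\tilde{\mathbf w}(\tau_t)-\mathbf w^t\|\le\varepsilon\ \ (t\le t_*),\qquad\operatorname{dist}(\tilde{\mathbf w},\mathcal U)=O(\varepsilon),\qquad\dot{\tilde{\mathbf w}}=\mathcal V(\tilde{\mathbf w})+O(\varepsilon)\ \text{a.e.}$$

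*The implied constants depend only on $\mathcal V$ and $\mathcal U$.*

*Proof.* Let $Y_t$ be the sum of the centred steps before time $\min(t,t_*)$. Doob's inequality gives

$$\Pr\big(\sup_t\|Y_t\|>\varepsilon\big)\le G^2\varepsilon^{-2}\sum_t\eta_t^2.$$

Make this at most $\delta$, and also ensure $\sup_t\eta_t\le\varepsilon$. Interpolate the points $\mathbf w^t-Y_t$ at the times $\tau_t$. On $[\tau_t,\tau_{t+1}]$ with $t<t_*$, the slope is within $\varepsilon$ of $\mathcal V(\mathbf w^t)$. On the good event, the curve there is within $O(\varepsilon)$ of $\mathbf w^t$. Local Lipschitz continuity finishes the proof. ∎

### A.4 Proof of Theorem 2

The learners will sit at the vertices of a rotating simplex. Linear losses push them apart. The failure of (2) leaves enough slack to pull each block back by a convex hinge that vanishes near all other blocks. Those hinges can then carry an arbitrary additional force.

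**Step 1: The dual solution.** We use the following form of Farkas' lemma: if no nonzero $y\ge0$ has $y^\top\mathcal M\le0$, then some $x\ge0$ has $\mathcal Mx>0$ in every coordinate.

Apply it to the linear map $C\mapsto(T_{ab}+T_{ba})_{a<b}$ on matrices with zero diagonal. By (3), the excluded vectors $y$ are exactly the certificates. So some $C\ge0$ has $T_{ab}+T_{ba}>0$ for all $a\ne b$. After perturbing and scaling, we may assume

$$C_{aa}=0,\qquad C_{ab}\ge2,\qquad T_{ab}+T_{ba}\ge8\qquad(a\ne b).\tag{4}$$

Put $\Omega=(T-T^\top)/2$, and write $C_a$ and $\bar C_a$ for the rows of $C$ and $\bar C$.

**Step 2: The target field.** Write $w=(x,y,Z)$, where $x,y\in\mathbb R^r$ and $Z=(Q,z)\in\mathbb R^{r\times r}\times\mathbb R^m$. Matrices carry the Frobenius norm, and $e_a$ denotes a standard basis vector. Define

$$H(Z)=\big(Q\Omega+Q(I-Q^\top Q),\,H_0(z)\big),\qquad p_a(Z)=(e_a,Qe_a,Z),$$

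$$\mathcal Z=\{(Q,z):Q^\top Q=I,\ \|z\|\le1\}.$$

Let $a(j)$ be the block of learner $j$. Let $\mathcal U_\rho$ be the compact set of configurations for which some $Z^\circ\in\mathcal Z$ satisfies $\|w_j-p_{a(j)}(Z^\circ)\|\le\rho$ for all $j$.

Irreducibility gives $\bar A_{aa}<1$. For $j$ in block $a$, set

$$\tilde A_{jl}=\frac{A_{jl}\mathbf 1\{a(l)\ne a\}}{1-\bar A_{aa}}.$$

These rows sum to one. For a constant $M$ chosen below, define

$$\mathcal V_j=\sum_l\tilde A_{jl}\big[(0,Q_l\Omega e_a,H(Z_l))+p_a(Z_l)-w_j\big]-M\sum_lA_{jl}(0,0,Z_j-Z_l).\tag{5}$$

From now on, implied constants do not depend on $\varepsilon$ or on time.

**Step 3: Stability.** Consider a curve that starts in $\mathcal U_\varepsilon$, remains in $\mathcal U_{1/5}$, and satisfies $\dot{\mathbf w}=\mathcal V(\mathbf w)+O(\varepsilon)$. We claim that, for small $\varepsilon$, it remains in $\mathcal U_{O(\varepsilon)}$.

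Let $\pi$ be the stationary distribution of $A$, and put

$$\bar Z=(\bar Q,\bar z)=\sum_j\pi_jZ_j,\qquad D^2=\sum_j\pi_j\|Z_j-\bar Z\|^2.$$

Stationarity and irreducibility give a constant $\gamma>0$ with

$$\sum_{j,l}\pi_jA_{jl}\langle Z_j-\bar Z,Z_j-Z_l\rangle=\frac12\sum_{j,l}\pi_jA_{jl}\|Z_j-Z_l\|^2\ge\gamma D^2.$$

Since $H$ is Lipschitz on bounded sets, the $Z$-component of the first sum in (5) is within $c_0D$ of $H(\bar Z)$, with $c_0$ independent of $M$. Choose $M=(c_0+1)/\gamma$. Then

$$\tfrac12(D^2)'\le-D^2+O(\varepsilon)D.$$

Consequently,

$$Z_j=\bar Z+O(\varepsilon),\qquad\dot{\bar Z}=H(\bar Z)+O(\varepsilon).\tag{6}$$

Next let $E=\bar Q^\top\bar Q-I$. In $\mathcal U_{1/5}$ we have $\|E\|\le\frac25+\frac1{25}<\frac12$. By (6),

$$\dot E=E\Omega-\Omega E-2E-2E^2+O(\varepsilon).$$

The commutator is orthogonal to $E$, so $\frac12(\|E\|^2)'\le-\|E\|^2+O(\varepsilon)\|E\|$. Thus $E=O(\varepsilon)$. By polar decomposition, $\bar Q$ is within $O(\varepsilon)$ of an orthogonal matrix.

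The field $H_0$ points inward with a uniform margin on a thin shell around the unit sphere. Hence (6) gives $\|\bar z\|\le1+\varepsilon$ for small $\varepsilon$.

Finally, for $j$ in block $a$, both $x_j-e_a$ and $y_j-\bar Qe_a$ satisfy an equation $\dot\zeta=-\zeta+O(\varepsilon)$. They start at size $O(\varepsilon)$ and therefore remain so. This proves the claim.

**Step 4: Separating functions.** For $Z'=(Q',z')$, define the following convex functions of $w$:

$$\ell_a(w)=\langle C_a,x\rangle-1,$$

$$\psi_a(w;Z')=1-\big\langle(\bar C_a,Q'\Omega e_a,H(Z')),\,w-p_a(Z')\big\rangle+\tfrac12\|w-p_a(Z')\|^2.$$

Let $Z^\circ\in\mathcal Z$. At $p_a(Z^\circ)$ we have $\ell_a=-1$ and $\psi_a(\cdot;Z^\circ)=1$. At $p_b(Z^\circ)$ with $b\ne a$, (4) gives $\ell_a\ge1$ and

$$\psi_a(p_b(Z^\circ);Z^\circ)=1-T_{ab}-\Omega_{ba}+2=3-\tfrac12(T_{ab}+T_{ba})\le-1.$$

By compactness, there is $\rho\in(0,1/10]$ with the following property. Whenever $Z^\circ\in\mathcal Z$, $\|w-p_b(Z^\circ)\|\le2\rho$ and $\|Z'-Z^\circ\|\le2\rho$,

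$$\begin{aligned}\ell_b(w)&\le-\tfrac12,&\psi_b(w;Z')&\ge\tfrac12,\\ \ell_a(w)&\ge\tfrac12,&\psi_a(w;Z')&\le-\tfrac12\qquad(a\ne b).\end{aligned}\tag{7}$$

**Step 5: The data.** Fix a convex $C^2$ function $\chi$ with $\chi=0$ on $(-\infty,-\frac12]$ and $\chi'=1$ on $[\frac12,\infty)$. It is nonnegative and nondecreasing, so $\chi\circ\psi_a$ is convex. Its Hessian is bounded because $\psi_a$ is quadratic with compact sublevel sets.

Take $\varepsilon\le\rho/2$ and put $q(w)=\frac M2\|Z\|^2+\varepsilon\|w\|^2$. Let $\Theta_b$ consist of the points of a fine cubic grid within distance $2\rho$ of $p_b(\mathcal Z)$. These finite sets are disjoint. For $\theta\in\Theta_b$, with $Z$-component $Z_\theta$, define

$$g_\theta(w)=q(w-\theta)-\varepsilon^3+\sum_{a\ne b}\frac{\chi(\psi_a(w;Z_\theta))}{1-\bar A_{aa}}.$$

Apply Lemma 3 with $f_0=\varepsilon\|w\|^2$, $\kappa=\varepsilon^4$, and $\mathcal K$ containing all learner positions in $\mathcal U_\rho$. Give each $\ell_b$ weight one, and each $g_\theta$ weight

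$$\nu_0=\frac{\text{volume of a grid cell}}{\operatorname{vol}\{q\le\varepsilon^3\}}.$$

The resulting distribution satisfies Assumption 1.

Fix a configuration in $\mathcal U_\rho$ and a teacher $l$ in block $b$. By (7), $\ell_b$ has coefficient $\sigma=1$, and the other linear functions have coefficient zero.

If $g_\theta(w_l)<\kappa$, then $q(w_l-\theta)<2\varepsilon^3$. Any grid point satisfying the latter inequality is within $2\varepsilon\le\rho$ of $w_l$. It therefore belongs to $\Theta_b$, and its hinge terms vanish at $w_l$ by (7). It follows that

$$\sigma_\theta=1\ \text{ if }q(w_l-\theta)\le\varepsilon^3-\varepsilon^4,\qquad\sigma_\theta=0\ \text{ if }q(w_l-\theta)\ge\varepsilon^3+\varepsilon^4.$$

These two ellipsoids have volumes $(1\mp\varepsilon)^{d/2}\operatorname{vol}\{q\le\varepsilon^3\}$. For a sufficiently fine grid, uniformly in $w_l$, we thus have

$$\sum_\theta\nu_0\sigma_\theta=1+O(\varepsilon).$$

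Now take a student $j$ in block $a$. Whenever $\sigma_\theta>0$, (7) and $Z_\theta=Z_l+O(\varepsilon)$ give

$$-\nabla g_\theta(w_j)=\frac{\mathbf 1\{a\ne b\}}{1-\bar A_{aa}}\big[(\bar C_a,Q_l\Omega e_a,H(Z_l))+p_a(Z_l)-w_j\big]-M(0,0,Z_j-Z_l)+O(\varepsilon).$$

Average over teachers with weights $A_{jl}$. The linear functions contribute $-\sum_b\bar A_{ab}(C_b,0,0)=-(\bar C_a,0,0)$, which cancels the $\bar C_a$ term. Also $\nabla f_0=O(\varepsilon)$. Throughout $\mathcal U_\rho$, the conditional mean step is therefore $\eta_t(\mathcal V_j+O(\varepsilon))$.

**Step 6: Conclusion.** Initialize with $\|w_j^0-p_{a(j)}(I,z_*)\|<\varepsilon$ for all $j$, and apply Lemma 4 on $\mathcal U_\rho$. For small $\varepsilon$, its curve lies in $\mathcal U_{1/5}$. Step 3 then places the curve, and all iterates through time $t_*$, in $\mathcal U_{O(\varepsilon)}\subset\mathcal U_\rho$. Hence $t_*=\infty$ with probability at least $1-\delta$.

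On this event, different blocks remain at distance at least $\sqrt2-2\rho>1$. By (6) and Grönwall's inequality, the error in assertion 2 is $O(\varepsilon)$, with a constant depending on $\delta$. Choosing $\varepsilon$ small proves the theorem. Lemma 3 covers both arbitrary tie-breaking and the added constants. ∎

**Equal minima.** Append coordinates $s=(s_1,s_2)$, extend the region by $\|s\|\le1$, and initialize near $s=0$. Include the functions $\frac12s_i^2-1$ with weight one. They always have coefficient one, so they add the stable equation $\dot s=-s$.

Each loss is now independent of at least one $s_i$. Adding $\frac\omega2\|s\|^2-\sqrt{2\omega J}\,s_i$ makes it strongly convex and lowers its minimum by exactly $J$. Choose $J\ge0$ for each loss to equalize the minima. For small $\omega>0$, values in the region change by at most $1/2$ and gradients by at most $\varepsilon$. The calculation in Lemma 3 and the proof above tolerate both changes.

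### A.5 Proof of Theorem 3

**Complete multipartite graphs.** Let the parts have sizes $n_1,\dots,n_r$, and put $N_a=N-n_a$. The quotient has zero diagonal and $\bar A_{ac}=n_c/N_a$ for $a\ne c$. Take $W_{ab}=N_aN_b$ for $a\ne b$. Since $\sum_bN_b=(r-1)N$, the left side of (2) is

$$n_c\Big(\sum_{b\ne a}N_b-(r-2)N_a\Big)=(r-1)n_an_c>0.$$

So $W$ is a certificate joining all parts.

Fix any batch sequence and any tie-breaking rule. The iterates are bounded, as in A.2. Learners in one part apply the same $(1-\mu\eta_t)$-contraction at each step, so they merge.

Choose representatives $u_a^t$, and let $F_a$ be the average of $F_l^t$ over $l\in a$. Each representative takes an exact gradient step on $\sum_c\bar A_{ac}F_c$. The selection rule gives $F_l^t(w_l^t)\le F_j^t(w_l^t)$ for all $j,l$. Since the losses are uniformly Lipschitz on the ball,

$$F_a(u_a^t)\le F_c(u_a^t)+o(1).$$

Lemma 2 yields $V_{t+1}\le(1-2\mu\eta_t)V_t+o(\eta_t)$. Hence $V_t\to0$, and all learners merge.

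**Other graphs.** Smith (1970) proved that a connected graph with at least two vertices has exactly one positive adjacency eigenvalue if and only if it is complete multipartite. Our graph therefore has at least two.

The matrix $A$ is similar to the symmetrically normalized adjacency matrix, which has the same inertia as the adjacency matrix. Its eigenvalue $1$ is simple. Hence $A\varphi=\lambda\varphi$ for some $\lambda\in(0,1)$ and some nonconstant real vector $\varphi$.

Let $s_1<\dots<s_n$ be the distinct entries of $\varphi$, and set $\rho=\frac\lambda4\min_i(s_{i+1}-s_i)$. Apply Lemma 3, with unit weights and small $\kappa$, to

$$f_0(w)=\tfrac12(w-s_1)^2,\qquad g_i(w)=(s_{i+1}-s_i)\Big(\lambda\frac{s_i+s_{i+1}}2-w\Big),\quad i<n.$$

All resulting losses have the form $\frac12(w-x)^2+c$.

On the box $|w_l-\lambda\varphi_l|\le\rho$, teacher $l$ has $\sigma_i=1$ when $s_i<\varphi_l$ and $\sigma_i=0$ otherwise. Its expected selected gradient at $u$ telescopes to $u-\varphi_l+O(\varepsilon)$. The conditional mean step of learner $j$ is thus

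$$\eta_t\big(\lambda\varphi_j-w_j+O(\varepsilon)\big).$$

Start each learner within $\varepsilon$ of $\lambda\varphi_j$, and take $\sum_t\eta_t^2$ small. The curve in Lemma 4 stays within $O(\varepsilon)$ of $\lambda\varphi$. For small $\varepsilon$, with probability at least $1-\delta$ the iterates never leave the box. Two learners with different entries of $\varphi$ then remain at least $2\rho$ apart. This also holds with the added constants that enforce Assumption 3, so the pattern does not collapse. ∎
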